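# Sharp Long-Time Error Bounds for Projected Adaptive Filters with Slowly Varying Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the adaptive filter with constant gain $\varepsilon$, projected onto a compact convex set $H\subset\mathbb R^r$. The data are bounded and weakly dependent. Their second moments vary on the time scale $1/\varepsilon$ and are persistently exciting on that scale. Uniformly in time, the mean square distance from the iterates to the solution of the projected mean ODE is $O(\varepsilon)$ if $H$ is a polytope or a ball, $O(\varepsilon^{2/3})$ if $H$ is strongly convex, and $O(\varepsilon^{1/2})$ in general. The last two exponents are sharp. For *every* smooth convex body other than a ball, in dimension $r\ge3$, we construct independent data for which the mean square distance reaches order $\varepsilon^{2/3}$, although the true parameter stays in $H$. An example in $\mathbb R^5$ reaches order $\varepsilon^{1/2}$. Thus, among smooth convex bodies in dimension at least three, only balls keep the usual normalized errors tight for all such data.

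## 1. Introduction.

Let $\pi_H$ be the nearest point map onto a compact convex set $H\subset\mathbb R^r$. The subject of this paper is the algorithm

$$X_{n+1}=\pi_H\big[X_n+\varepsilon Y_n(\psi_n-Y_n'X_n)\big],\qquad X_0=x_0\in H. \tag{1.1}$$

When the means of $Y_nY_n'$ and $Y_n\psi_n$ are close to $R(n\varepsilon)$ and $B(n\varepsilon)$, the iterates follow the solution $x(\cdot)$ of the ODE $\dot x=B(t)-R(t)x$, projected onto $H$. We ask how closely they do so over the whole time axis. Throughout, the *error* is $X_n-x(n\varepsilon)$.

Kushner and Shwartz [1] obtain a long-run mean square error $O(\varepsilon)$ for the unprojected algorithm with constant $R>0$ and $B$ (their Theorem 3). They also extend the ODE limit to slowly varying statistics (their Section 6) and, separately, to projection onto a box (their Section 7). One might expect these results to combine, with any convex set in place of the box, since projection never increases distances.

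We determine how far this is true under persistent excitation, the usual stability condition for time-varying $R$. It is true for the box, for all other polytopes, and for balls. For $r\ge3$ it fails for every other smooth convex body. For a nonspherical ellipsoid in such a dimension, the worst-case root mean square error has order exactly $\varepsilon^{1/3}$. Over all compact convex sets, the worst order is exactly $\varepsilon^{1/4}$.

Without projection, persistent excitation gives exponential stability [2], [3]. Projection onto a convex set containing a *fixed* true parameter is known to preserve the usual Lyapunov estimates [4]; see [5] for a recent treatment of that setting. Rates for constrained algorithms near a fixed limit point are given in [6]. Infinite-horizon tracking bounds are obtained in [7] by a variation of constants formula, and in [8] for projected methods whose loss is strongly convex at each instant. We know of no earlier result in which the shape of $H$ changes the long-time order of the error for independent data.

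Polyhedra also have better error bounds than general convex sets in the discretization of reflected diffusions [9]. That concerns bounded time intervals, on which our error is $O(\sqrt\varepsilon)$ for every $H$. The way a curved boundary turns the difference of two nearby reflected paths, which lies behind our examples, is studied for Brownian motion in [10].

Section 2 gives the assumptions and two basic estimates, and Section 3 the upper bounds. Section 4 gives conditions under which the noise accumulates instead of being damped. They are verified for smooth bodies in Section 5 and for the worst case in Section 6.

## 2. Background and Definitions.

**Assumptions.** Let $0<\varepsilon\le1$. The data may depend on $\varepsilon$, but $H$, $x_0$, $R(\cdot)$ and $B(\cdot)$ are nonrandom and do not. Write $E_n$ for expectation given $\mathcal F_n=\sigma(Y_j,\psi_j,\ j<n)$. We assume that there are positive constants $K_0,L,\alpha$ such that, for all $n$, $\varepsilon$ and $t\ge 0$,

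$$|Y_n|+|\psi_n|\le K_0,\qquad \sum_{j\ge n}\Big(|E_nY_jY_j'-R(j\varepsilon)|+|E_nY_j\psi_j-B(j\varepsilon)|\Big)\le K_0, \tag{2.1}$$

$$R(\cdot),B(\cdot)\ \text{are bounded and Lipschitz on }[0,\infty),\qquad \int_t^{t+L}R(s)\,ds\ge\alpha I. \tag{2.2}$$

For constant $R$ and $B$, these are the conditions on the data in [1, Theorem 3].

**Notation.** The letters $K$ and $c$ denote positive constants which may change from line to line. They never depend on $\varepsilon$ or on time. Put $f(t,p)=B(t)-R(t)p$ and $a^\pm=\max(\pm a,0)$.

Average $EY_jY_j'$ and $EY_j\psi_j$ over $\lceil\varepsilon^{-1/2}\rceil$ indices starting at $\lfloor t/\varepsilon\rfloor$. As $\varepsilon\to0$, the averages tend to $R(t)$ and $B(t)$. Hence $R(t)$ is symmetric and nonnegative definite, and the Schwarz inequality gives $|v\cdot B(t)|^2\le K_0^2\,v'R(t)v$. Consequently

$$|R(t)v|^2+|v\cdot f(t,p)|^2\le K\,v'R(t)v,\qquad v\in\mathbb R^r,\ p\in H. \tag{2.3}$$

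**Convex sets.** The normal cone at $p\in H$ is $N(p)=\{\nu:\ \nu\cdot(q-p)\le0\text{ for all }q\in H\}$. We call $H$ *strongly convex* if, for some $\kappa>0$,

$$\nu\cdot(p-q)\ge\kappa|\nu||p-q|^2\qquad\text{for all }p,q\in H,\ \nu\in N(p).$$

Every ellipsoid is strongly convex. A *smooth convex body* is a compact convex set with nonempty interior and $C^\infty$ boundary. Balls are Euclidean.

**The mean ODE.** The projected ODE is

$$\dot x=f(t,x)-\zeta,\qquad x(t)\in H,\quad\zeta(t)\in N(x(t)),\quad x(0)=x_0. \tag{2.4}$$

It has a unique absolutely continuous solution, and $|\zeta|\le|f(t,x)|$ almost everywhere [11].

**Interpolation.** Let $X(\cdot)$ be piecewise linear with $X(n\varepsilon)=X_n$. On the step $[n\varepsilon,n\varepsilon+\varepsilon)$, put $\hat X=X_{n+1}$ and $\xi(t)=Y_n(\psi_n-Y_n'X_n)-f(t,X(t))$. Then

$$\dot X=f(t,X)+\xi-\nu,\qquad \nu(t)\in N(\hat X(t)).$$

The functions $\xi,\nu,\zeta,\dot X,\dot x$ are bounded by $K$, and $|\hat X-X|\le K\varepsilon$. The error $\delta=X-x$ satisfies

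$$\dot\delta=-R\delta+\xi-\nu+\zeta,\qquad\delta(0)=0. \tag{2.5}$$

Define $D_1=\nu\cdot(\hat X-x)$, $D_2=\zeta\cdot(x-X)$ and $D=D_1+D_2$. These measure the contraction due to the projection. Both $D_i$ are nonnegative, and

$$\nu\cdot(q-x)\le D_1,\qquad \zeta\cdot(q-X)\le D_2\qquad\text{for all }q\in H. \tag{2.6}$$

**Lemma 1.** *Let $V(\cdot)$ be a vector process on $[t_0,t_1]$ such that $V(t)$ is $\mathcal F_n$-measurable whenever $t\le n\varepsilon$. Suppose that $|V|\le A$ and that $V$ has Lipschitz constant $A_1$, with $A,A_1$ nonrandom. Then*

$$\Big|E\int_{t_0}^{t_1}V\cdot\xi\,dt\Big|\le K\varepsilon\,[A+(A+A_1)(t_1-t_0)]. \tag{2.7}$$

*If $A$, $A_1$ and $t_1-t_0$ are at most $K$, then also $E\sup_{t\le t_1}|\int_{t_0}^tV\cdot\xi|^2\le K\varepsilon$.*

**Proof.** We use the perturbation from [1, Theorem 3]. Define the $r\times(r+1)$ matrices

$$Z_n=[\,R(n\varepsilon)-Y_nY_n',\ \ Y_n\psi_n-B(n\varepsilon)\,],\qquad\Gamma_n=\sum_{j\ge n}E_nZ_j,$$

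and put $\tilde X_n=(X_n',1)'$. On the $n$th step, $\xi=Z_n\tilde X_n+O(\varepsilon)$. Thus $\int_{t_0}^tV\cdot\xi$ equals $\varepsilon\sum V(n\varepsilon)'Z_n\tilde X_n$, summed over the steps contained in $[t_0,t]$, up to an error bounded by the right side of (2.7).

The $\Gamma_n$ are bounded. Summation by parts shows that replacing $Z_n$ by $Z_n+\Gamma_{n+1}-\Gamma_n$ adds an error of the same order. The resulting sum is a martingale with increments $O(A\varepsilon)$. Taking expectations gives (2.7), and Doob's inequality gives the second assertion. Q.E.D.

**Lemma 2.** *Put $\Delta(t_0,t_1)=E\int_{t_0}^{t_1}(\delta'R\delta+D)\,dt$. Then*

$$E|\delta(t_1)|^2+2\Delta(t_0,t_1)\le E|\delta(t_0)|^2+K\varepsilon(1+t_1-t_0).$$

**Proof.** By (2.5), the derivative of $\frac12|\delta|^2$ is $-\delta'R\delta-D+\delta\cdot\xi+O(\varepsilon)$. Apply Lemma 1 with $V=\delta$. Q.E.D.

## 3. Bounds on the Infinite Interval.

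The following deterministic lemma is needed for polytopes and balls. It is related to the inequality for products of projections in [12], and the induction is of the kind used for oscillation inequalities in [13]. We write $\|\cdot\|$ for the supremum norm on the interval under consideration.

**Lemma 3.** *Let $u_1,\dots,u_k$ be unit vectors. On $[t_0,t_1]$, let*

$$y(t)=y(t_0)+W(t)-C(t),\qquad C(t)=\int_{t_0}^t\sum_ia_i(s)u_i\,ds,$$

*with $W$ continuous and the $a_i$ integrable. Then, with $K$ depending only on the $u_i$,*

$$\|C\|^2\le K\Big(\|W\|^2+\int_{t_0}^{t_1}\sum_i|a_i||u_i\cdot y|\,dt\Big).$$

**Proof.** Take any $\ell>0$ whose square is at least the expression in parentheses. Let $\tilde a_i=a_i1\{|u_i\cdot y|\le\ell\}$, so that $\int\sum|a_i-\tilde a_i|\le\ell$. Put $z(t)=y(t_0)-\int_{t_0}^t\sum\tilde a_iu_i$. Then $\|z-y\|\le2\ell$, and therefore

$$\dot z=-\sum_i\tilde a_iu_i,\qquad \tilde a_i=0\ \text{ whenever }|u_i\cdot z|>3\ell .$$

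It suffices to show that the range of any such path has diameter at most $K\ell$. We use induction on $k$, the case $k=0$ being trivial. Let $K_1$ serve for all proper subfamilies.

Suppose that $|u_j\cdot z(s)|>(K_1+3)\ell$ for some $j$ and $s$. Consider the component of $\{t:|u_j\cdot z(t)|>3\ell\}$ containing $s$. There $\tilde a_j=0$, so $z$ varies by at most $K_1\ell$ on its closure. Hence the component is closed as well as relatively open. It is therefore all of $[t_0,t_1]$, and we are done.

Otherwise $|u_j\cdot z|\le(K_1+3)\ell$ for all $j$ and all times. This bounds the part of $z$ in the span of the $u_j$ by $K\ell$, and the orthogonal part is constant. Q.E.D.

**Theorem 1.** *Assume (2.1) and (2.2). Then, for all $n$ and $\varepsilon$,*

$$E|X_n-x(n\varepsilon)|^2\le K\min\{\varepsilon(1+n\varepsilon),\ \varepsilon^\gamma\},$$

*where one may take*

*(i) $\gamma=1$ if $H$ is a polytope or a ball;*

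*(ii) $\gamma=2/3$ if $H$ is strongly convex;*

*(iii) $\gamma=1/2$ for any compact convex $H$.*

**Remark.** Persistent excitation damps an error of fixed direction. The projection, however, may turn the error so that it avoids the directions currently being excited. The three exponents reflect how much contraction must accompany such a turn.

**Proof.** The bound $K\varepsilon(1+n\varepsilon)$ follows from Lemma 2. For the other bound, fix $t_0\ge0$ and put $\Delta_0=\varepsilon+\Delta(t_0,t_0+L+1)$. Note that $\Delta_0\le K$. We show below that

$$E|\delta(t)-\delta(t_0)|^2\le K\Delta_0^\gamma,\qquad t_0\le t\le t_0+L. \tag{3.1}$$

Given (3.1), condition (2.2) yields

$$\alpha E|\delta(t_0)|^2\le E\int_{t_0}^{t_0+L}\delta(t_0)'R(t)\delta(t_0)\,dt\le2\Delta_0+K\Delta_0^\gamma\le K\Delta_0^\gamma .$$

By Lemma 2, the numbers $v_k=E|\delta(k(L+1))|^2$ satisfy

$$v_0=0,\qquad v_{k+1}\le v_k-c\,v_k^{1/\gamma}+K\varepsilon .$$

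The sequence can increase only while it is below $(K\varepsilon/c)^\gamma$, and then by at most $K\varepsilon$. So $v_k\le K\varepsilon^\gamma$, and Lemma 2 covers the intermediate times.

It remains to prove (3.1). On $[t_0,t_0+L]$, set $W(t)=\int_{t_0}^t(\xi-R\delta)$ and $\bar D=\varepsilon+\int_{t_0}^{t_0+L}D$. By (2.3), (2.5) and Lemma 1,

$$\delta(t)-\delta(t_0)=W(t)-\int_{t_0}^t(\nu-\zeta),\qquad E\|W\|^2\le K\Delta_0,\qquad E\bar D\le\Delta_0. \tag{3.2}$$

*Polytopes.* Let the $u_i$ be the outer unit normals of finitely many half-spaces defining $H$. Write $\nu=\sum\lambda_iu_i$ and $\zeta=\sum\mu_iu_i$ with nonnegative coefficients, using only constraints active at $\hat X$ and at $x$, respectively. By Carathéodory's theorem, each representation can be taken to use linearly independent normals, so the coefficients are bounded. Then

$$D=\sum\lambda_i|u_i\cdot(\hat X-x)|+\sum\mu_i|u_i\cdot\delta|\ \ge\ \sum|\lambda_i-\mu_i||u_i\cdot\delta|-K\varepsilon .$$

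Lemma 3 with $y=\delta$, together with (3.2), gives (3.1) with $\gamma=1$.

*Balls.* After translating and rescaling, with the corresponding change in $\psi_n$, we may suppose that $H$ is the unit ball. Then $\nu=\lambda\hat X$ and $\zeta=\mu x$, with $\lambda,\mu$ bounded and nonnegative. Also $\lambda=0$ unless $|\hat X|=1$, and $\mu=0$ unless $|x|=1$.

Put $y=(|X|^2-|x|^2)/2$. The identity $2p\cdot(p-q)=|p-q|^2+|p|^2-|q|^2$ gives

$$D\ge(\lambda+\mu)\big(\tfrac12|\delta|^2+|y|\big)-K\varepsilon. \tag{3.3}$$

Moreover,

$$\dot y=\big[\delta\cdot f(t,X)-x\cdot R\delta+X\cdot\xi+O(\varepsilon)\big]-(\lambda-\mu).$$

By (2.3) and Lemma 1, the indefinite integral $W_1$ of the bracket satisfies $E\|W_1\|^2\le K\Delta_0$. Let $C(t)=\int_{t_0}^t(\lambda-\mu)$. Lemma 3 in one dimension and (3.3) give $E\|C\|^2\le K\Delta_0$.

Now $\nu-\zeta=(\lambda-\mu)x+\lambda\delta+O(\varepsilon)$. Integration by parts bounds the integral of the first term by $K\|C\|$. The Schwarz inequality and (3.3) bound the integral of the second by $K\bar D^{1/2}$. Thus (3.1) holds with $\gamma=1$.

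*Strongly convex sets.* Here $D\ge\kappa(|\nu|+|\zeta|)|\delta|^2-K\varepsilon$. Put $z=\delta-W$ and $\ell=2\|W\|+\bar D^{1/3}$. Then $\dot z=\zeta-\nu$, and $|\delta|\ge\ell/2$ whenever $|z|\ge\ell$. The part of the path $z$ outside the ball $\{|z|\le\ell\}$ therefore has length at most $K\bar D/\ell^2\le K\ell$. It follows that $|\delta(t)-\delta(t_0)|\le K\ell$. By (3.2) and Jensen's inequality, $E\ell^2\le K\Delta_0^{2/3}$.

*General convex sets.* Put $h=\min(1,\Delta_0^{1/2})$, so that $\varepsilon\le h^2\le\Delta_0\le Kh^2$. For $s\in[t_0,t_0+L]$,

$$\tfrac12|\delta(s+h)-\delta(s)|^2=\int_s^{s+h}(-R\delta+\xi-\nu+\zeta)\cdot(\delta(s+h)-\delta(t))\,dt. \tag{3.4}$$

For $y=X$ or $y=x$, define

$$Q_y(t)=2y(t)-y(s)-y(s+h),\qquad I_y(s)=\int_s^{s+h}f(t,y(t))\cdot Q_y(t)\,dt .$$

We have $\nu\cdot(X(t)-X(s))\ge-K\varepsilon$ and $\zeta\cdot(x(t)-x(s))\ge0$. Together with (2.6), these give

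$$-\nu\cdot(\delta(s+h)-\delta(t))\le D_1+\nu\cdot Q_X+K\varepsilon,\qquad \zeta\cdot(\delta(s+h)-\delta(t))\le D_2+\zeta\cdot Q_x .$$

Since $\int_s^{s+h}\dot y\cdot Q_y\,dt=0$, we also have

$$\int_s^{s+h}\nu\cdot Q_X=I_X(s)+\int_s^{s+h}\xi\cdot Q_X,\qquad\int_s^{s+h}\zeta\cdot Q_x=I_x(s).$$

After these substitutions in (3.4), the vector multiplying $\xi(t)$ is

$$\delta(s+h)-\delta(t)+Q_X(t)=X(t)-X(s)+x(t)-x(s+h).$$

The future value $X(s+h)$ has cancelled. So Lemma 1 applies with $A=Kh$ and $A_1=K$, and the noise term has expectation $O(\varepsilon h)$. By (2.3), the part of the integrand containing $R\delta$ is at most $K(\delta'R\delta+h^2)$. Hence

$$E|\delta(s+h)-\delta(s)|^2\le K\Delta(s,s+h)+Kh^3+2E[I_X(s)+I_x(s)]. \tag{3.5}$$

The function $F(t)=f(t,y(t))$ is Lipschitz, $Q_y=O(h)$, and $\int_s^{s+h}Q_y=\int_0^h(h-2u)\dot y(s+u)\,du$. Therefore

$$I_y(s)=\int_0^h(h-2u)\,(F\cdot\dot y)(s+u)\,du+O(h^3).$$

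The integral of $(F\cdot\dot y)(s+u)$ over $s\in[t_0,t_0+L]$ differs by $O(h)$ from its value at $u=0$. As $\int_0^h(h-2u)\,du=0$, we get $\int_{t_0}^{t_0+L}I_y(s)\,ds=O(h^3)$. Integrating (3.5) now gives

$$\int_{t_0}^{t_0+L}E|\delta(s+h)-\delta(s)|^2ds\le Kh\Delta_0+Kh^3\le Kh^3 .$$

Finally, since $\delta$ is Lipschitz,

$$\delta(t)-\delta(t_0)=\frac1h\int_{t_0}^t(\delta(s+h)-\delta(s))\,ds+O(h).$$

The mean square of the right side is at most $Kh\le K\Delta_0^{1/2}$. This is (3.1) with $\gamma=1/2$. Q.E.D.

## 4. Accumulation of the Noise.

Both examples use the same regression model. Given bounded Lipschitz functions $R(\cdot)\ge0$ and $\theta(\cdot)$, let

$$Y_n=R(n\varepsilon)^{1/2}\chi_n,\qquad\psi_n=Y_n'\theta(n\varepsilon)+e_n, \tag{4.1}$$

where the $e_n$ and all components of the $\chi_n$ are independent fair signs. Then (2.1) holds with $B=R\theta$, and every term of the sum there is zero.

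Let $\sigma(\cdot)$ be a smooth, nonconstant, periodic real function, and let $\beta\in\{\frac12,1\}$. Let $b,m,w$ be smooth nonrandom vector functions which are bounded and have bounded derivatives. None of these depends on $\varepsilon$. With $(x,\zeta)$ the solution of (2.4), consider the following conditions for $t\ge1$:

$$\dot b=\dot\sigma\,m,\qquad|Rb|\le K/t,\qquad b\cdot\zeta=0; \tag{4.2}$$

$$m'Rm\ge c,\qquad x+cm\in H,\qquad m\cdot\zeta=0\ \text{ when }\dot\sigma>0; \tag{4.3}$$

$$-\dot\sigma\,m\cdot(q-x)\le Kt^\beta\,\zeta\cdot(x-q)\qquad\text{for all }q\in H; \tag{4.4}$$

$$x+ab+a^2w\in H\ \text{ for }|a|\le c,\qquad|w|+|\dot w|\le Kt^{\beta-1},\qquad|w\cdot\zeta|\le K/t. \tag{4.5}$$

**Theorem 2.** *Let the data be given by (4.1), and assume (2.2) and (4.2)–(4.5). Put $\gamma=2\beta/(1+2\beta)$. There are $c,\varepsilon_0,T_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $T\ge T_0$,*

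$$\max_{n\varepsilon\le T}P\Big\{|X_n-x(n\varepsilon)|^2\ge c\min(\varepsilon T,\varepsilon^\gamma)\Big\}\ge c. \tag{4.6}$$

**Remark.** The conditions describe a ratchet. The direction $b$ is barely excited, and it rocks back and forth. While $\dot\sigma>0$, the noise opens a gap $m\cdot\delta$, which the turning of $b$ adds to $b\cdot\delta$. While $\dot\sigma<0$, a weak outward drift closes the gap, so the gain is not returned. The proof shows that the gap must be small on average, and that only a large error can keep it small.

**Proof.** First let $T$ be large and $T\le\varepsilon^{-1/(1+2\beta)}$. Put

$$S=\sqrt{\varepsilon T},\qquad\rho=\max_{T\le t\le2T}E|\delta(t)|.$$

Then $ST^\beta\le1$, so $S$ is small. We prove that $\rho\ge cS$. Integrals without limits are over $[T,2T]$. Lemma 2 gives

$$E|\delta(t)|^2\le KS^2\ \ (t\le 2T),\qquad\rho\le KS,\qquad E\int D\le KS^2. \tag{4.7}$$

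Let $y(\cdot)$ be nonrandom, with $|y|+|\dot y|\le K$. Integrating the derivative of $y\cdot\delta$ and using (2.5) and Lemma 1, we find

$$\Big|E\int\big[(\dot y-Ry)\cdot\delta-y\cdot\nu+y\cdot\zeta\big]\Big|\le K(\rho+S^2). \tag{4.8}$$

*Step 1: the projection has little effect along $b$.* Take $y=w$ in (4.8). By (4.5),

$$\Big|E\int w\cdot\nu\Big|\le K(\rho T^\beta+1)\le K .$$

Next take $q=x\pm Sb+S^2w$ in (2.6). This gives $S|b\cdot\nu|+S^2w\cdot\nu\le D_1$. Hence, by (4.7),

$$E\int|b\cdot\nu|\le KS. \tag{4.9}$$

*Step 2: the gap $g=m\cdot\delta$ is small.* Take $y=b$ in (4.8). By (4.2) and (4.9), $E\int\dot\sigma g\le KS$. By (4.4) with $q=X$,

$$E\int(\dot\sigma g)^-\le KT^\beta E\int D_2\le KT^\beta S^2\le KS .$$

Thus $E\int|\dot\sigma g|\le KS$. With $\omega=(\dot\sigma^+)^2$, it follows that

$$E\int\omega|g|\le KS. \tag{4.10}$$

*Step 3: the drift of the gap is controlled by $\rho$.* Take $y=\omega m$ in (4.8). Since $\omega\,m\cdot\zeta=0$, we obtain $|E\int\omega\,m\cdot\nu|\le K(\rho+\varepsilon)T$. By (2.6) and (4.3), $(m\cdot\nu)^+\le KD_1$. Therefore

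$$E\int\omega|m\cdot\nu|\le K(\rho+\varepsilon)T. \tag{4.11}$$

Write $g_n=g(n\varepsilon)$ and $\omega_n=\omega(n\varepsilon)$. Sums below are over the steps contained in $[T,2T]$. Decompose

$$g_{n+1}-g_n=\varepsilon M_n+J_n,\qquad M_n=m(n\varepsilon)\cdot\xi(n\varepsilon).$$

The $M_n$ are bounded, and $E_nM_n=0$. Each is the sum of $(m(n\varepsilon)\cdot Y_n)e_n$ and a term not involving $e_n$, so $E_nM_n^2\ge (m'Rm)(n\varepsilon)\ge c$. By (2.5),

$$|J_n|\le\int_{n\varepsilon}^{n\varepsilon+\varepsilon}\big(K|\delta|+|m\cdot\nu|+|m\cdot\zeta|+K\varepsilon\big)\,dt .$$

Since $\omega$ is Lipschitz, (4.3) and (4.11) imply

$$\sum\omega_nE|J_n|\le K(\rho+\varepsilon)T. \tag{4.12}$$

*Step 4: a small gap requires a large drift.* Put $\ell=\Lambda S/T=\Lambda\varepsilon/S$, where $\Lambda\ge1$ is a constant. Periodicity gives $\varepsilon\sum\omega_n\ge cT$, while (4.10) gives $\varepsilon\sum\omega_nE|g_n|\le KS+K\varepsilon T\le KS$. By Markov's inequality, we can fix $\Lambda$ so large that

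$$\varepsilon\sum\omega_nP\{|g_n|\le\ell\}\ge cT. \tag{4.13}$$

As $\ell\ge\Lambda\varepsilon$, we can also arrange that $|g_{n+1}-g_n|\le\ell$.

Let $G(z)=\sqrt{\ell^2+z^2}-\ell$. This function is convex, with $0\le G(z)\le|z|$ and $|G_z|\le1$, and $G_{zz}\ge c/\ell$ on $[-2\ell,2\ell]$. Also $(g_{n+1}-g_n)^2\ge\varepsilon^2M_n^2-K\varepsilon|J_n|$. Taylor's formula and $\varepsilon\le\ell$ yield

$$E[G(g_{n+1})-G(g_n)]\ge\frac{c\,\varepsilon^2}{\ell}P\{|g_n|\le\ell\}-KE|J_n| .$$

Multiply by $\omega_n$ and sum. By summation by parts, the left side is at most $K\rho T$. Using (4.12), (4.13) and $\varepsilon/\ell=S/\Lambda$, we get $cST\le K(\rho+\varepsilon)T$. Since $\varepsilon\le S/T$, this proves $\rho\ge cS$ for large $T$.

*Conclusion.* As $\delta$ is Lipschitz, there is an $n$ with $n\varepsilon\le2T$ and $E|\delta(n\varepsilon)|\ge cS$. By (4.7) and the Paley–Zygmund inequality, $P\{|\delta(n\varepsilon)|\ge cS\}\ge c$. For general $T\ge T_0$ and small $\varepsilon$, apply this with $T$ replaced by $\min(T/2,\varepsilon^{-1/(1+2\beta)})$ to obtain (4.6). Q.E.D.

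## 5. Smooth Constraint Sets.

**Theorem 3.** *Let $r\ge3$, and let $H\subset\mathbb R^r$ be a smooth convex body which is not a ball. There are $x_0$, $R(\cdot)$ and $\theta(\cdot)$, independent of $\varepsilon$, such that the data (4.1) satisfy (2.1), (2.2) and (4.6) with $\gamma=2/3$. Moreover, $R(t)>0$ and $\theta(t)\in H$ for every $t$.*

**Remark.** If $H$ is also strongly convex, Theorem 1 gives the matching upper bound. For these data, and all small $\varepsilon$ and large $T$, we then have

$$\max_{n\varepsilon\le T}E|X_n-x(n\varepsilon)|^2\asymp\min(\varepsilon T,\varepsilon^{2/3}).$$

If the same data are used with a box or ball containing $H$, the mean square distance from the corresponding ODE solution is $O(\varepsilon)$ at all times.

**Proof.** *The geometry.* Let $u$ be the inward unit normal of $\partial H$, and let $\mathrm{II}$ be the associated second fundamental form. A compact connected hypersurface of dimension at least two, all of whose points are umbilic, is a sphere. Hence some point of $\partial H$ has two different principal curvatures. The normalized sum and difference of the two principal directions give orthonormal tangent vectors $v,b$ with $\mathrm{II}(v,b)>0$.

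Let $p(\sigma)$ be the unit speed geodesic of $\partial H$ through this point with initial velocity $v$. Extend $v$ and $b$ along it by parallel transport. Then $v=dp/d\sigma$, the vectors $v,b,u$ are orthonormal, and

$$db/d\sigma=\tau u,\qquad\tau=\mathrm{II}(v,b).$$

Choose $\sigma_0>0$ so that $\tau\ge c$ for $|\sigma|\le\sigma_0$.

Since $\partial H$ is smooth and compact, there is an $r_0>0$ such that $H$ contains the ball of radius $r_0$ centered at $p+r_0u$, for each boundary point $p$. Thus

$$p+y+zu\in H\quad\text{if }y\perp u\text{ and }|y|^2+z^2\le2r_0z. \tag{5.1}$$

*The data.* Take a smooth periodic $\sigma(t)$ with values in $[-\sigma_0,\sigma_0]$ which, in each period, increases, rests, decreases, and rests again. The rests allow us to choose a smooth periodic $j(t)\in[0,1]$ which equals $0$ where $\dot\sigma>0$ and $1$ where $\dot\sigma<0$. Evaluate $p,v,b,u,\tau$ at $\sigma(t)$, and put

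$$\eta=\frac1{t+2},\qquad k=-1+(2+\eta)j,\qquad x=p,\qquad\zeta=-\eta\,\dot\sigma^-u .$$

Then $\zeta\in N(x)$. Fix $a_0>0$ with $a_0\sup|\dot\sigma|\le r_0$. Let $P_0$ be the orthogonal projection onto the complement of the span of $v,b,u$. Define

$$\theta=x+a_0(\dot\sigma v+|\dot\sigma|u),$$

$$R=a_0^{-1}\big[(1+|k|)vv'+k(vu'+uv')+uu'\big]+P_0+\eta\,bb' .$$

Both functions are bounded and Lipschitz, and $\theta\in H$ by (5.1).

Since $|k|\le3/2$, the $2\times2$ block in brackets has determinant $1+|k|-k^2\ge1/4$. Hence $R>0$ and $R\ge c(I-bb')$. The unit vector $b$ is periodic and does not stay on one line. The integral of $I-bb'$ over a period is therefore positive definite, and (2.2) holds.

When $\dot\sigma>0$ we have $k=-1$, and the bracket maps $v+u$ to $v$. When $\dot\sigma<0$ we have $k=1+\eta$, and it maps $-v+u$ to $-v-\eta u$. So at all times

$$R(\theta-x)=\dot\sigma v-\eta\,\dot\sigma^-u=\dot x+\zeta .$$

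Thus $(x,\zeta)$ is the solution of (2.4) with $x_0=x(0)$.

*The conditions of Theorem 2.* Take $\beta=1$, $m=\tau u$ and $w=u/r_0$. We have $\dot b=\dot\sigma m$, $Rb=\eta b$ and $b\cdot\zeta=0$, which is (4.2). Next, $m'Rm=\tau^2/a_0$, $|\zeta|\le K/t$, and $\zeta=0$ when $\dot\sigma>0$. These facts and (5.1) give (4.3) and (4.5). Finally, $u\cdot(q-x)\ge0$ for $q\in H$, so

$$-\dot\sigma\,m\cdot(q-x)\le\tau\,\dot\sigma^-\,u\cdot(q-x)=\tau\,(t+2)\,\zeta\cdot(x-q).$$

This is (4.4), and Theorem 2 applies. Q.E.D.

**Corollary.** *Let $H\subset\mathbb R^r$, $r\ge3$, be a smooth convex body. The family*

$$\big\{(X_n-x(n\varepsilon))/\sqrt\varepsilon:\ n\ge0,\ 0<\varepsilon\le1\big\}$$

*is tight for every $x_0\in H$ and all data satisfying (2.1) and (2.2) if and only if $H$ is a ball.*

**Proof.** For a ball, Theorem 1 bounds the second moments. Otherwise, Theorem 3 gives normalized errors of size at least $c\,\varepsilon^{-1/6}$ with probability at least $c$, for all small $\varepsilon$. Q.E.D.

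## 6. A Worst-Case Convex Set.

In the last example, the mean path moves along a ridge of $\partial H$ which becomes flatter with time.

**Theorem 4.** *There are a compact convex set $H\subset\mathbb R^5$ with nonempty interior, a point $x_0\in H$, and functions $R(\cdot)>0$ and $\theta(\cdot)$, all independent of $\varepsilon$, such that the data (4.1) satisfy (2.1), (2.2) and (4.6) with $\gamma=1/2$. Consequently, for all small $\varepsilon$ and large $T$,*

$$\max_{n\varepsilon\le T}E|X_n-x(n\varepsilon)|^2\asymp\min(\varepsilon T,\varepsilon^{1/2}).$$

**Remark.** In contrast to Theorem 3, $\theta(t)$ is not confined to $H$ here.

**Proof.** Write points of $\mathbb R^5$ as $p=(p_0,\dots,p_4)$. For $y\in[-1,1]$, $z\in[0,1]$ and $i\in\{0,1\}$, define the affine function

$$F_{y,z,i}(p)=-p_0+yp_1+zp_2-\tfrac12(y^2+z^2)-iz(p_4-yp_3).$$

Let $H$ be the set of $p\in[-2,2]^5$ at which all these functions are nonpositive. It is compact and convex, and $(1,0,0,0,0)$ is an interior point.

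Put $\sigma=\sin t$, $\varphi=(1+t)^{-1/2}$, and

$$x=\big(\tfrac12(\sigma^2+\varphi^2),\sigma,\varphi,0,0\big),\qquad w=(\varphi^2,0,0,0,0),$$

$$b=\frac{(0,0,0,1,\sigma)}{(1+\sigma^2)^{1/2}},\qquad m=\frac{(0,0,0,-\sigma,1)}{(1+\sigma^2)^{3/2}} .$$

Then $\dot b=\dot\sigma m$, and

$$F_{y,z,i}(x)=-\tfrac12\big[(y-\sigma)^2+(z-\varphi)^2\big]. \tag{6.1}$$

So $x\in H$, and the two constraints with $(y,z)=(\sigma,\varphi)$ are active at $x$. Their gradients

$$\zeta_i=(-1,\ \sigma,\ \varphi,\ i\varphi\sigma,\ -i\varphi),\qquad i=0,1,$$

belong to $N(x)$ and are orthogonal to $b$. Define

$$\zeta=\dot\sigma^+\zeta_0+\dot\sigma^-\zeta_1,\qquad R=I-(1-\varphi^2)bb',\qquad\theta=x+\dot x+\zeta .$$

These functions are bounded and Lipschitz, and $R>0$. Since $R\ge I-bb'$, condition (2.2) holds as in Theorem 3. As $\dot x+\zeta$ is orthogonal to $b$, we have $R(\theta-x)=\dot x+\zeta$. Hence $(x,\zeta)$ solves (2.4) with $x_0=x(0)$.

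We now check (4.2)–(4.5) with $\beta=1/2$. Condition (4.2) holds because $Rb=\varphi^2b$ and $b\cdot\zeta=0$.

For (4.3), note that $m'Rm=|m|^2\ge1/4$ and $m\cdot\zeta_0=0$. Also $x+m$ lies in the cube, and

$$F_{y,z,i}(x+m)=F_{y,z,i}(x)-\frac{iz(1+y\sigma)}{(1+\sigma^2)^{3/2}}\le0 .$$

For (4.4), let $q\in H$ and put $G_i=\zeta_i\cdot(x-q)\ge0$. Since $\zeta_0-\zeta_1=\varphi(1+\sigma^2)^{3/2}m$,

$$-\varphi(1+\sigma^2)^{3/2}\,\dot\sigma\,m\cdot(q-x)=\dot\sigma(G_0-G_1)\le\dot\sigma^+G_0+\dot\sigma^-G_1=\zeta\cdot(x-q).$$

This gives (4.4), because $1/\varphi\le Kt^{1/2}$.

For (4.5), let $|a|\le1/2$. The point $x+ab+a^2w$ lies in the cube, and

$$F_{y,z,i}(x+ab+a^2w)\le F_{y,z,i}(x)-a^2\varphi^2+|a|\,z\,|y-\sigma| .$$

Using $z\le\varphi+|z-\varphi|$, we bound the last term by

$$a^2\varphi^2+\tfrac14(y-\sigma)^2+\tfrac14\big[(y-\sigma)^2+(z-\varphi)^2\big].$$

By (6.1), the point is therefore in $H$. Finally, $|w|+|\dot w|+|w\cdot\zeta|\le K/t$.

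Theorem 2 now gives (4.6) with $\gamma=1/2$, and Theorem 1(iii) gives the matching upper bound. Q.E.D.
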